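# Unit Root Testing with Steep Trends and Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic maximin power envelope for the unit root hypothesis is derived when the trend is an unknown piecewise Lipschitz function, steep enough to dominate a random walk. The error distribution is shown to determine the rate of local power. If the slope is bounded by $\delta$ and the errors are Gaussian, no test detects a root at distance $o(\delta^2/\log T)$ from unity. For every other error density with enough moments, the exact order is $\delta T^{-1/2}(\log T)^{-3/2}$, which is smaller by a power of $T$. For smooth densities, the envelope is a normal power curve determined by a Bhattacharyya bound and the small ball constant of the Brownian sheet. Block tests that do not use the error density come arbitrarily close to it. A corresponding result, with an explicit $t$-statistic and an optimal blocklength, is obtained for slopes bounded in mean square.

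## 1 Introduction

Whether data can separate a stochastic from a deterministic trend depends on how much freedom the latter is given. Perron (1989) showed that one neglected break can remove the power of the Dickey-Fuller test, and Phillips (1998) observed that a stochastic trend can itself be expanded in deterministic functions. Tests exist for broken trends (Harvey et al. 2013), Chebyshev polynomials (Bierens 1997), and Fourier terms (Enders and Lee 2012). Otto (2020) assumed only that the trend is piecewise Lipschitz. He pooled regressions over blocks of length $B$ and obtained power at distance $(BT)^{-1/2}$ from unity. This leaves open how $B$ should be chosen and how much power any test can have under such an assumption.

In that framework the trend stays bounded, so it is asymptotically small beside a random walk. The two kinds of trend compete only if the deterministic one may be as large as $\sqrt T$. We therefore bound its slope by $\delta=T^{-a+o(1)}$ with $0<a<1/2$, and we allow breaks of arbitrary size.

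Power envelopes are known for parametric trends, from Elliott et al. (1996) for Gaussian errors and from Jansson (2008) and Zhou et al. (2019) for other regular densities. There, non-Gaussian errors raise the power but leave the rate $T^{-1}$ unchanged. We show that under an unknown trend they change the rate. With Gaussian errors, no test has nontrivial worst-case power if $1-\rho=o(\delta^2/\log T)$. Our main result, Theorem 3, concerns the much closer alternatives
$$1-\rho=\frac{c\,\delta}{\sqrt T\,\log^{3/2}(\delta\sqrt T)}.$$
For smooth error densities and noninteger $1/(2a)$, the best worst-case power at level $\alpha$ converges to
$$\Phi\big(\Phi^{-1}(\alpha)+c\sqrt{\kappa\, r_k}\big).$$
Here $\kappa$ is the small ball constant of the Brownian sheet, and $r_k$ is the error variance minus the Bhattacharyya (1946) bound for location of order $k=\lfloor 1/(2a)\rfloor$. The number $r_k$ is positive unless the errors are normal. For $\delta=T^{-1/5}$, for instance, distances below $T^{-2/5}$ are undetectable in the Gaussian case, up to a logarithm, while $T^{-7/10}$ is detectable otherwise.

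The tests use a function $h$ that is correlated with the error but whose mean hardly reacts to a small shift of its argument. Then $h(\Delta y_t)$ is a noisy measurement of the shock that is free of the trend. Under a unit root it is unrelated to growth at other dates, whereas under stationarity a positive shock is followed by lower growth. A deterministic trend can add noise to this relation but cannot imitate it.

Identification through non-normality goes back at least to Reiersøl (1950). Our instrument is a projected score in the sense of Waterman and Lindsay (1996); see also Bonhomme et al. (2024). The closest ideas are those of Mackey et al. (2018) and Jin et al. (2025), who showed that non-Gaussian noise permits moment conditions of higher-order orthogonality in the partially linear model. The link between bounded normal means and minimal Fisher information is that of Bickel (1981). Our least favorable null uses moment matching in the tradition of Lepski et al. (1999). The contributions here are the change of rate in the unit root problem, the exact envelopes, and the tests that approach them.

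Section 2 constructs the instrument, and Section 3 the test statistics. Section 4 states the envelope, Section 5 allows for autoregressive errors, and Section 6 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal I(p)$ for the Fisher information matrix for location of a density $p$. The constant $C$ does not depend on $T$ and may change between occurrences. We fix $\alpha\in(0,1)$ and put $\beta(x)=\Phi(\Phi^{-1}(\alpha)+x)$.

## 2 The instrument

We observe $y_0,\dots,y_T$ from
$$y_t=d_t+x_t,\qquad x_t=\rho x_{t-1}+u_t,\qquad x_0=0,$$
where $d_t$ is nonrandom and $\phi=1-\rho\in[0,1]$. Let $S$ be the $T\times T$ lag matrix and $A=S(I-\rho S)^{-1}$. Then $(Au)_t=x_{t-1}$ and $\Delta y=\Delta d+(I-\phi A)u$.

**Assumption 1 (trend component).** *Let $\delta=T^{-a+o(1)}$ with $0<a<1/2$, and let $m\ge0$ be fixed. There is a vector $\mu$ such that $\Delta d_t=\mu_t$ at all but at most $m$ dates. The trend belongs to one of the classes*
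$$\mathcal D_\infty:\ \max_t|\mu_t|\le\delta,\qquad\qquad \mathcal D_2:\ \frac1T\sum_t\mu_t^2\le\delta^2,\quad\max_t|\mu_t|\le\delta\log T .$$

The class $\mathcal D_\infty$ contains $d_t=T\delta\, d(t/T)$ for every function $d$ that has at most $m$ jumps and Lipschitz constant one between them. Throughout, let
$$L=\delta\sqrt T,\qquad k=\Big\lfloor\frac1{2a}\Big\rfloor,\qquad \phi_\infty=\frac{\delta}{\sqrt T\log^{3/2}L},\qquad \phi_2=\frac{\delta}{\sqrt T\log L}.$$

**Assumption 2 (errors).** *The $u_t$ are i.i.d. with density $f$, mean zero, and variance $\sigma^2$. Moreover, $E|u_t|^q<\infty$ for some $q\ge4$ with $q>1/a$.*

The next condition is needed only for the exact constants.

**Assumption 3 (smooth density).** *The density has weak derivatives $f^{(j)}=\psi_jf$ with $E\psi_j(u_1)^2<\infty$ for $j=1,\dots,k$, and $E[u_1^2\psi_1(u_1)^2]<\infty$.*

Let $\psi$ be the projection of the identity function on the span of $\psi_1,\dots,\psi_k$ in $L^2(f)$. Then $E\psi(u_1)^2$ is the Bhattacharyya bound of order $k$, and we define
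$$r_k=E(u_1-\psi(u_1))^2=\sigma^2-E\psi(u_1)^2 .$$
In particular, $r_1=\sigma^2-1/\mathcal I(f)$.

For a finite set $\Omega\subset(0,\infty)$, let the vector $g(x)$ collect $1$, $\cos\omega x$, and $\sin\omega x$ for $\omega\in\Omega$. Let $z_t$ be $\Delta y_t$ clipped to $[-T^{1/4},T^{1/4}]$. The instrument $\hat h=\hat b'g$ solves the restricted least squares problem
$$\min\ \sum_{t=1}^T\big(z_t-\hat h(z_t)\big)^2\quad\text{subject to}\quad\sum_{t=1}^T\hat h^{(j)}(z_t)=0,\quad j=0,\dots,k.$$
Put $\hat r=T^{-1}\sum_t\hat h(z_t)^2$.

The population counterpart $h=b'g$ minimizes $E(u_1-h(u_1))^2$ subject to $Eh^{(j)}(u_1)=0$ for $j=0,\dots,k$. Being a projection, it satisfies
$$r:=Eh(u_1)^2=E[u_1h(u_1)].$$
We have $r<\sigma^2$, since a trigonometric polynomial cannot equal the identity on a set of positive measure. We call $\Omega$ *admissible* if the population restrictions are linearly independent and $r>0$.

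**Lemma 1.** *Let Assumption 2 hold with $f$ not normal. Let $\Omega_1\subset\Omega_2\subset\cdots$ be finite sets whose union is dense in $(0,\infty)$.*

*(a) The set $\Omega_l$ is admissible for all large $l$.*

*(b) Under Assumption 3, the corresponding values of $r$ increase to $r_k$.*

Suppose that $\phi=O(\delta/\sqrt T)$. Since $\max_t|u_t|=o_P(T^{1/4})$, with probability tending to one the clipping affects break dates only. Hence
$$z_t=u_t+s_t+\iota_t,\qquad \max_t|s_t|=o_P\big(T^{-1/(2k+2)}\big),\qquad\max_tEs_t^4\to0, \tag{1}$$
where $s_t$ is a function of $u_1,\dots,u_{t-1}$, and $\iota$ is supported on a bounded number of nonrandom dates with $\|\iota\|_1=O_P(T^{1/4})$. Indeed, we may take $s_t=\mu_t-\phi x_{t-1}$, because $\max_t|x_t|\le2\max_t|u_1+\dots+u_t|$ and $(k+1)a>1/2$. The next lemma shows that the instrument filters out the shifts $s_t$.

**Lemma 2.** *Let Assumption 2 and (1) hold, and let $\Omega$ be admissible. Then $\hat b\overset p\to b$, $\hat r\overset p\to r$, and*
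$$\hat h(z_t)=\hat c+\hat b'(\xi_t+\zeta_t)+R_t+R_t^* .$$
*Here $\hat c$ does not depend on $t$, and $\xi_t=g(u_t)-Eg(u_t)$. The term $\zeta_t$ is a function of $(u_t,s_t)$ with mean zero for each fixed value of $s_t$, and $\|\zeta_t\|\le C\min(1,|s_t|)$. Finally, $\|R\|=o_P(1)$ and $\|R^*\|_1=O_P(1)$.*

## 3 Block $t$-statistics for the unit root hypothesis

The first statistic compares growth after a shock with growth before it. Form $n=\lfloor T/B\rfloor$ consecutive blocks of length $B$. If $s$ lies in block $i$, $t$ lies in block $j$, and $j-i\not\equiv0,\pm1 \pmod n$, let
$$W_{st}=\frac1{nB}\cot\frac{\pi(j-i)}{n}.$$
All other entries are zero, so $W$ is a discrete Hilbert transform of block means. Write $\hat h$ also for the vector with entries $\hat h(z_t)$, let $\hat e=z-\hat h$, and define
$$\tau\text{-H}=\frac{\hat h'W\hat e}{\sqrt{\hat r}\,\|W\hat e\|}.$$
Both tests in this section reject if the statistic is below $\Phi^{-1}(\alpha)$.

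**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Omega$ be admissible. Let $B=T^{\gamma+o(1)}$ with $2a\le\gamma<1/2+a$ and $B\delta^2\to\infty$. Let $\phi=c\phi_2$ with $c\ge0$. Then, along every sequence of trends in $\mathcal D_2$,*
$$\tau\text{-H}=\mathcal Z_T-(1+o_P(1))\,\frac{c\sqrt r}{\pi}\cdot\frac{1+2a-2\gamma}{1-2a}\cdot\frac L{V_T},\qquad \mathcal Z_T\overset d\to\mathcal N(0,1),$$
*where $V_T^2=\|W\mu\|^2+(\sigma^2-r)\|W\|_F^2\le(1+o(1))L^2$.*

The null distribution is therefore standard normal, uniformly over the trend. For $\mu_t=\sqrt2\,\delta\cos(2\pi t/T)$ we have $V_T\sim L$, so the factor involving $\gamma$ is the exact worst-case cost of long blocks. The best exponent is $\gamma=2a$. With $B=\lceil\delta^{-2}\log T\rceil$, the worst-case power tends to $\beta(c\sqrt r/\pi)$.

A uniform bound on the slope allows a further gain of order $\sqrt{\log L}$. To describe it, let $\Gamma$ be the $n\times n$ lower triangular matrix of ones, and let $\Sigma_n=\Gamma\Gamma'=(\min(i,j))_{i,j\le n}$. Consider the Dirichlet eigenvalue
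$$\lambda_n=\min\Big\{\tfrac12\int\nabla\Psi'\,\Sigma_n\nabla\Psi:\ \Psi\in H_0^1((-1,1)^n),\ \int\Psi^2=1\Big\}.$$
For the Brownian sheet $\mathbb B$, let $\Lambda(x)=-\log P(\sup_{[0,1]^2}|\mathbb B|\le x)$. Talagrand (1994) proved that $\Lambda(x)$ has exact order $x^{-2}\log^3(1/x)$ as $x\to0$; see Bilyk et al. (2026) for higher dimensions. We need the following auxiliary refinement. Its proof uses subadditivity, as Li and Linde (1998) did for fractional Brownian motion.

**Lemma 3.** *There is a constant $\kappa\in(0,\infty)$ such that*
$$\kappa=\lim_{n\to\infty}\frac{8\lambda_n}{n\log^3n}=\lim_{x\to0}\frac{x^2\Lambda(x)}{\log^3(1/x)}.$$

The second statistic is randomized. Fix $\epsilon\in(0,1/3)$, and set
$$B_0=\lceil\delta^{-2}\log^2T\rceil,\qquad B=B_0\lceil\log T\rceil,\qquad n=\lfloor\sqrt T/(\delta B)\rfloor,\qquad J=\lfloor T/(nB)\rfloor,$$
$$\varsigma=\frac{\epsilon\delta}{2\log T},\qquad\Xi=\varsigma^2\big(\Sigma_n^{1/2}+(\log n)\mathbf 1\mathbf 1'\big),\qquad\mathcal K=[-(1+\epsilon)\delta,(1+\epsilon)\delta]^n .$$
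Consider estimating $v\in\mathcal K$ from $Y\sim\mathcal N(v,\Xi)$ with loss $\|\Gamma'\Xi^{-1}(\hat v-v)\|^2$. Since $\mathcal K$ is compact and convex, a least favorable prior exists. Its posterior mean $\hat v(Y)\in\mathcal K$ is minimax, and the maximal risk equals the Bayes risk (Wald 1950). The statistic is computed in four steps.

1. Form $J$ consecutive groups of $n$ blocks of length $B$. Reserve the last $B_0$ dates of each block.
2. Let $Y_j\in\mathbb R^n$ consist of the means of $\Delta y_t$ over the reserved dates of the blocks in group $j$, plus an independent draw $G_j\sim\mathcal N(0,\Xi)$. Clip its entries to $[-2\delta,2\delta]$ to obtain $\tilde Y_j$.
3. Compute $\hat D_j=\Gamma'\Xi^{-1}(\tilde Y_j-\hat v(\tilde Y_j))$. Stack these vectors and subtract the mean of all entries, which gives $\hat D^c\in\mathbb R^{nJ}$.
4. For an unreserved date $t$ in the $i$-th of the $nJ$ blocks, let $w_t=\hat D^c_i/(\sqrt{B-B_0}\,\|\hat D^c\|)$, with $0/0=0$. Let $w_t=0$ at all other dates, and put
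$$\tau\text{-M}=\hat r^{-1/2}\sum_tw_t\hat h(z_t).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Omega$ be admissible. Along every sequence of trends in $\mathcal D_\infty$:*

*(a) If $\phi=0$, then $\tau\text{-M}\overset d\to\mathcal N(0,1)$.*

*(b) If $\phi=c\phi_\infty$ with $c>0$, then*
$$\liminf_{T\to\infty} P\big(\tau\text{-M}<\Phi^{-1}(\alpha)\big)\ge\beta\Big(\frac{c\sqrt{\kappa r}}{1+3\epsilon}\Big).$$

## 4 The power envelope

For a class $\mathcal D$, define the maximin power
$$\Pi_T(\phi,\mathcal D)=\sup\Big\{\inf_{d\in\mathcal D}E_{\phi,d}\,\mathcal T:\ \sup_{d\in\mathcal D}E_{0,d}\,\mathcal T\le\alpha\Big\}.$$
The supremum runs over all randomized tests $\mathcal T$, including those that use $f$ and $\phi$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $c>0$.*

*(a) If Assumption 3 holds and $1/(2a)$ is not an integer, then*
$$\Pi_T(c\phi_\infty,\mathcal D_\infty)\to\beta\big(c\sqrt{\kappa r_k}\big),\qquad \Pi_T(c\phi_2,\mathcal D_2)\to\beta\big(c\sqrt{r_k}/\pi\big).$$

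*(b) For every non-normal $f$ and every $a$, all limit points of these two sequences lie in $[\beta(C_1c),\beta(C_2c)]$, where $0<C_1<C_2<\infty$ do not depend on $c$.*

*(c) If $f$ is normal and $\phi=o(\delta^2/\log T)$, then $\Pi_T(\phi,\mathcal D)\to\alpha$ for both classes.*

Part (c) is elementary and is included for comparison. By Lemma 1, the tests of Section 3 come arbitrarily close to the envelopes in (a) when $\Omega$ is large, $\epsilon$ is small, and $\gamma=2a$. They use neither $f$ nor $c$, so knowledge of either has no asymptotic value.

For Student errors with $\nu$ degrees of freedom, $r_1/\sigma^2=6/(\nu(\nu+1))$. For standard logistic errors, $\psi_j$ is a polynomial of degree $j$ in the distribution function, and the Legendre expansion of the logit gives
$$r_k=4\sum_{j>k,\ j\text{ odd}}\big(j^{-2}-(j+1)^{-2}\big).$$
In this case the envelope drops each time $a$ falls below one of the values $1/6,1/10,1/14,\dots$. The reason is that a trend can imitate the effect of the $j$-th derivative of $f$ as soon as $\delta^j$ exceeds $T^{-1/2}$.

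## 5 Testing under autoregressive errors

**Assumption 4 (serially correlated errors).** *We have $\theta(S)u=u^*$, where $\theta(x)=1-\sum_{i=1}^\ell\theta_ix^i$ has no zeros in the closed unit disc and $\ell$ is known. The innovations $u_t^*$ satisfy Assumption 2.*

The quantities $f$, $\sigma^2$, $r$, and $r_k$ now refer to $u^*$. Regress $z_t$ on $z_{t-1},\dots,z_{t-\ell}$, and round the coefficients to a grid of mesh $\varrho_T=\delta^2+T^{-1/2}$. Call the resulting polynomial $\hat\theta$. Let $\tau\text{-H}_\ell$ be the statistic $\tau$-H computed from $\hat\theta(S)z$ in place of $z$.

**Theorem 4.** *Let Assumptions 1 and 4 hold.*

*(a) For $\Omega$, $B$, and $\phi$ as in Theorem 1, its expansion holds for $\tau\text{-H}_\ell$, with $\theta(1)\mu$ in place of $\mu$ in the definition of $V_T$.*

*(b) If Assumption 3 holds and $1/(2a)$ is not an integer, then*
$$\Pi_T(c\phi_2,\mathcal D_2)\to\beta\Big(\frac{c\sqrt{r_k}}{\pi\,\theta(1)}\Big).$$

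## 6 Conclusion

We have determined how much local power a unit root test can guarantee under a steep piecewise Lipschitz trend. The Gaussian model, which gives the correct rate for parametric trends, is exceptional here. Any other error density satisfying the moment condition reveals part of each shock, and this improves the rate by a power of the sample size.

The results are asymptotic, with logarithmic convergence, and finite-sample performance has not been studied. They hold for fixed $f$, not uniformly near the normal density. The bound $\delta$ is taken as given, and time-varying volatility is not covered. The statistic $\tau$-H needs only least squares and block sums, whereas $\tau$-M serves to show that the Lipschitz envelope is sharp. We have no closed form for $\kappa$.

## Appendix: Proofs

### A.1 Auxiliary results

For $\phi>0$, the moving average form of $x_t$ gives
$$Ex_t^2\le\sigma^2/\phi,\qquad E(x_t-x_s)^2\le2\sigma^2|t-s|,\qquad\|\phi A\|_F^2\le\phi T,\qquad\|\phi A\|\le1. \tag{A.1}$$
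The eigenvalues of $\Sigma_n$ are $\{2\sin((2l-1)\pi/(4n+2))\}^{-2}$ for $l=1,\dots,n$. Its normalized eigenvectors are sine vectors with squared entries at most $4/(2n+1)$. Thus, for large $n$,
$$\operatorname{tr}\Sigma_n^{1/2}\sim\frac{n\log n}\pi,\qquad\max_i(\Sigma_n^{1/2})_{ii}\le\log n,\qquad\|\Sigma_n^{1/2}\|\le n,\qquad\|\Sigma_n^{-1/2}\|\le2. \tag{A.2}$$

**Lemma A.1.** *Let $\eta_t$ be martingale differences for the filtration of $(u_t)$ with $E\eta_t^4\le\bar\eta^4$. For every nonrandom matrix $M$,*
$$E\Big(\sum_{s\ne t}M_{st}\eta_su_t\Big)^2\le C\bar\eta^2\|M\|_F^2.$$

*Proof.* The part with $s>t$ is a martingale in $s$. By the Cauchy-Schwarz inequality and $Eu_t^4<\infty$, its $s$-th increment has second moment at most $C\bar\eta^2\sum_tM_{st}^2$. The part with $s<t$ is a martingale in $t$, with increments of second moment at most $\sigma^2\bar\eta^2\sum_sM_{st}^2$. ∎

**Lemma A.2.** *Let Assumptions 2 and 3 hold, and let $\|M\|_F\le1/2$. The total variation distance between the laws of $(I+M)u$ and $u$ is at most $C\|M\|_F$.*

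*Proof.* Let $F$ be smooth with compact support and $|F|\le1$. For $x\in[0,1]$, put $N=(I+xM)^{-1}M$. Integration by parts yields
$$\frac{d}{dx}EF((I+xM)u)=-E\Big[F((I+xM)u)\Big(\sum_tN_{tt}\big(1+u_t\psi_1(u_t)\big)+\sum_{s\ne t}N_{st}\psi_1(u_s)u_t\Big)\Big].$$
The variables $u_t$, $\psi_1(u_t)$, and $1+u_t\psi_1(u_t)$ are centered and square integrable. Hence the inner bracket has second moment at most $C\|N\|_F^2\le4C\|M\|_F^2$. Integrating over $x$ proves the claim. ∎

**Lemma A.3.** *Let $B$ and $\phi$ be as in Theorem 1.*

*(a) We have $W'=-W$, $W\mathbf 1=0$, $\|W\|\le1$, and $\|W\|_F^2\asymp n$. The absolute row sums of $W$ are $O(\log T)$. For every $v$, $\|Wv\|\le B^{-1/2}\|v\|_1$ and $\|Wv\|_\infty\le B^{-1/2}\|Wv\|$.*

*(b) We have $\max_s|(WA)_{ss}|=O(\log T)$. If $c>0$, then $\operatorname{tr}(WA)\sim\pi^{-1}T\log(1/(\phi B))$.*

*Proof.* (a) In the orthonormal system of block indicators, $W$ is an antisymmetric circulant matrix, and it vanishes on the orthogonal complement. Recall that $\sum_{j=1}^{n-1}\cot(\pi j/n)\sin(2\pi jl/n)=n-2l$ for $0<l<n$. The nonzero singular values are therefore among the numbers
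$$\Big|\Big(1-\frac{2l}n\Big)-\frac2n\cot\frac\pi n\,\sin\frac{2\pi l}n\Big|,\qquad1\le l\le n/2 .$$
Both terms lie in $[0,1]$, so $\|W\|\le1$. The other claims follow from the entries and the block structure.

(b) The first claim follows from (a) and $|A_{ts}|\le1$. Let $H=\log^2T/(\phi B)$, so that $H=o(n)$. In $(WA)_{ss}=\sum_{t>s}W_{st}\rho^{t-1-s}$, the blocks more than $H$ steps ahead of $s$ contribute $o(1)$. For a block $j$ steps ahead with $2\le j\le H$, we have uniformly $n^{-1}\cot(\pi j/n)\sim1/(\pi j)$ and $\rho^{t-1-s}\sim\rho^{jB}$, because $\phi B\to0$. Hence, for all but $o(T)$ dates $s$,
$$(WA)_{ss}\sim\frac1\pi\sum_{j\ge2}\frac{\rho^{jB}}j\sim\frac1\pi\log\frac1{\phi B}.\qquad∎$$

### A.2 Proof of Lemma 1

(a) Let $\varphi$ be the characteristic function of $u_1$. A linear relation among the restrictions gives a nonzero polynomial $Q$ of degree at most $k$ with $Q(i\omega)\varphi(\omega)=0$ on $\Omega_l$. As $\varphi$ has no zeros near the origin, this is impossible for large $l$.

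The restricted spaces are nested, so $r$ is nondecreasing in $l$. Suppose that $r=0$ for all $l$. Then the functional $\eta\mapsto E[u_1\eta(u_1)]$ vanishes on each restricted space, so on the span of $g$ it is a linear combination of the restrictions. This means that $-i\varphi'(\omega)=Q(i\omega)\varphi(\omega)$ on $\pm\Omega_l$ for a polynomial $Q$ of degree at most $k$. By linear independence, $Q$ is the same for all large $l$, and by continuity the identity holds on $\mathbb R$. Thus $\varphi$ is the exponential of a polynomial. By Marcinkiewicz (1939), such a polynomial has degree at most two. Hence $f$ is normal, a contradiction.

(b) For trigonometric polynomials $\eta$, we have $E\eta^{(j)}(u_1)=(-1)^jE[\eta(u_1)\psi_j(u_1)]$. The restrictions thus state orthogonality to $1,\psi_1,\dots,\psi_k$. By uniqueness of the Fourier transform, the union of the trigonometric spaces is dense in $L^2(f)$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Therefore $h(u_1)\to u_1-\psi(u_1)$ in $L^2$. ∎

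### A.3 Proof of Lemma 2

By (1), the sample means of $g(z_t)g(z_t)'$, $z_tg(z_t)$, and $g^{(j)}(z_t)$ converge to their population values. The limiting Gram matrix is positive definite because $u_1$ has a density, and the restrictions have full rank. Hence $\hat b\overset p\to b$ and $\hat r\overset p\to r$.

Let $\bar g(s)=Eg(u_1+s)$ and $\bar h=\hat b'\bar g$. The decomposition holds with $\hat c=\bar h(0)$ and
$$\zeta_t=g(u_t+s_t)-g(u_t)-\bar g(s_t)+\bar g(0),\qquad R_t=\bar h(s_t)-\bar h(0),\qquad R_t^*=\hat h(z_t)-\hat h(u_t+s_t).$$
Only the bound on $R$ needs proof. The vectors $g^{(j)}(u_t+s_t)-\bar g^{(j)}(s_t)$ are bounded martingale differences, so the sample restrictions imply
$$T^{-1}\sum_t\bar h^{(j)}(s_t)=O_P(T^{-1/2}),\qquad j\le k.$$
Let $\bar s=\max_t|s_t|$ and $M_j=\max_{|s|\le\bar s}|\bar h^{(j)}(s)|$. The mean value theorem gives $M_j\le2\bar sM_{j+1}+O_P(T^{-1/2})$ for $j\le k$, and $M_{k+1}=O_P(1)$. Consequently,
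$$\|R\|\le\sqrt T\,\bar sM_1=O_P(1)\big(\sqrt T\,\bar s^{k+1}+\bar s\big)=o_P(1).\qquad∎$$

### A.4 Proof of Theorem 1

Let $h$ and $e$ be the vectors with entries $h(u_t)$ and $u_t-h(u_t)$. Note that $V_T^2\ge n/C$ and $\phi T=o(n)$. The upper bound on $V_T$ follows from $\|W\|\le1$ and $n=o(L^2)$.

*The leading terms.* The block sums of $(h_t,e_t)$, divided by $\sqrt B$, are i.i.d. with covariance $\operatorname{diag}(r,\sigma^2-r)$. The central limit theorem holds in the quadratic Wasserstein distance. We can therefore couple these sums, independently across blocks, to normal pairs of the same covariance with mean squared error $o(1)$. The diagonal blocks of $W$ vanish, so this substitution changes $h'W(\mu+e)$ and $\|W(\mu+e)\|$ by $o(V_T)$ in $L^2$.

After the substitution the two components are independent, and the ratio of these two quantities is exactly $\mathcal N(0,r)$. The squared norm has mean $V_T^2$ and variance at most $CV_T^2$. Therefore,
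$$\frac{\|W(\mu+e)\|}{V_T}\overset p\to1,\qquad\frac{h'W(\mu+e)}{\sqrt r\,V_T}\overset d\to\mathcal N(0,1). \tag{A.3}$$

*The denominator.* By Lemma 2, $\hat e_t-\mu_t-e_t$ equals
$$-\hat c-\phi x_{t-1}+\iota_t-(\hat b-b)'\xi_t-\hat b'\zeta_t-R_t-R_t^*.$$
By (A.1) and Lemma A.3(a), $W$ maps each of these terms to a vector of norm $o_P(\sqrt n)$. Hence $\|W\hat e\|/V_T\overset p\to1$. In the same way, $\|Wz\|=O_P(V_T)$.

*The numerator.* Antisymmetry gives $\hat h'W\hat e=\hat h'Wz$. By Lemma A.3(a), the terms $\hat c$, $R$, and $R^*$ contribute $o_P(V_T)$. Let $\eta$ be a coordinate of $\xi$ or $\zeta$, and note that $\bar\eta\to0$ in the latter case. Since $(W\eta)_t=O_P(B^{-1/2})$, we have $\eta'W\iota=o_P(\sqrt n)$. Lemmas A.1 and A.3 yield
$$\eta'W(\mu+u-\phi Au)=O_P\big(\bar\eta\,(V_T+\phi T\log T)\big).$$
We may thus replace $\hat b'(\xi_t+\zeta_t)$ by $b'\xi_t=h_t$. Furthermore, $h'Wu=h'We$, and $\phi h'WAu=\phi r\operatorname{tr}(WA)+O_P(\sqrt{\phi T})$. Altogether,
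$$\hat h'W\hat e=h'W(\mu+e)-\phi r\operatorname{tr}(WA)+o_P(V_T+\phi T\log T).$$
Finally, $\phi T\log T=O(cL)$, and for $c>0$ Lemma A.3(b) gives
$$\phi\operatorname{tr}(WA)\sim\frac{cL}\pi\cdot\frac{1+2a-2\gamma}{1-2a}.$$
The result follows from (A.3). ∎

### A.5 Proof of Lemma 3

The process $s\mapsto(\mathbb B(i,s))_{i\le n}$ is a Brownian motion with covariance $\Sigma_n$. Let $P_n(t)$ be the probability that it stays in $[-1,1]^n$ until time $t$. We claim that
$$e^{-\lambda_nt}\le P_n(t)\le e^{-\lambda_n(t-1)},\qquad t\ge1. \tag{A.4}$$
By Anderson (1955), translating a symmetric convex set cannot increase its centered Gaussian measure. The survival probability is therefore largest for the starting point zero. Integrating it against the positive principal eigenfunction gives the lower bound. Since $\det\Sigma_n=1$, the density at time one is at most $(2\pi)^{-n/2}$. The killed semigroup has $L^2$ norm $e^{-\lambda_nt}$, so $P_n(t)\le(2\pi)^{-n/2}2^ne^{-\lambda_n(t-1)}$, which gives the upper bound.

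For $l\le n$ and $j\le n'$, split $\mathbb B((l-1)n'+j,\cdot)$ into $\mathbb B((l-1)n',\cdot)$ and the remaining increment. The increments are independent across $l$. By Royen (2014), symmetric convex sets are positively correlated under a centered Gaussian measure. Hence, for $0<w<1$,
$$P_{nn'}(t)\ge P_n(n't/w^2)\,P_{n'}(t/(1-w)^2)^n .$$
Letting $t\to\infty$ gives $\lambda_{nn'}\le n'\lambda_n/w^2+n\lambda_{n'}/(1-w)^2$. Minimizing over $w$ shows that $F(n)=(\lambda_n/n)^{1/3}$ satisfies $F(nn')\le F(n)+F(n')$.

Fix $n_0\ge2$ and $H\ge1$. For large $n$, choose $j$ with $H\le n/n_0^j<Hn_0$, and let $l=\lceil n/n_0^j\rceil$. As $\lambda_n$ is nondecreasing,
$$F(n)\le(1+1/H)^{1/3}\big(F(l)+jF(n_0)\big).$$
Thus $\limsup_nF(n)/\log n\le F(n_0)/\log n_0$ for every $n_0$, and the first limit exists and is finite.

Now fix $t>1$ and $w>0$. On $[0,n]\times[0,t]$, the sheet is the sum of its linear interpolation between integer values of the first argument and $n$ i.i.d. bridges, which are independent of the interpolation. Each bridge stays in $[-w,w]$ with positive probability. Scaling and (A.4) give
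$$\Lambda\big((nt)^{-1/2}\big)\ge\lambda_n(t-1),\qquad\Lambda\big((1+w)(nt)^{-1/2}\big)\le\lambda_nt+O(n).$$
Let $n\to\infty$, using the monotonicity of $\Lambda$, and then let $t\to\infty$ and $w\to0$. This identifies the second limit with the first. Talagrand's theorem implies $\kappa>0$. ∎

### A.6 Proof of Theorem 2

Let $\Theta=\operatorname{tr}(\Sigma_n\Xi^{-1})$ and $\Theta_0=n\log^3n/\delta^2\asymp n\log n/\varsigma^2$. We have $J\sim L$ and $n\sim L/\log^3T$. From $\Xi^{-1}\preceq\varsigma^{-2}\Sigma_n^{-1/2}$ and (A.2),
$$\Theta=O(\Theta_0),\qquad n\delta^2\|\Gamma'\Xi^{-1}\|^2\le2n^2\delta^2/\varsigma^4=O(\Theta_0\,n\log n)=o(J\Theta_0). \tag{A.5}$$
For large $T$, the entries of $G_j$ have variance at most $\varsigma^2\log T$. Hence $\max_j\|G_j\|_\infty\le\epsilon\delta$ with probability tending to one.

*Step 1: The minimax risk.* Let $Y=v+G$ with $G\sim\mathcal N(0,\Xi)$, and let $p$ be its marginal density under any prior on $\mathcal K$. Estimating $v$ is equivalent to predicting $\Gamma'\Xi^{-1}G$. This vector has second moment $\Theta$ and conditional mean $-\Gamma'\nabla\log p(Y)$. The Bayes risk is thus $\Theta-\operatorname{tr}(\Sigma_n\mathcal I(p))$, which is the identity of Brown (1971).

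Let $\chi(y)$ fall linearly from one to zero as $\|y\|_\infty$ goes from $(1+2\epsilon)\delta$ to $(1+3\epsilon)\delta$. Then $\int\chi^2p\to1$ uniformly in the prior, and $\nabla\chi'\Sigma_n\nabla\chi\le n/(\epsilon\delta)^2$ almost everywhere. Using a rescaled version of $\chi\sqrt p$ in the definition of $\lambda_n$, we obtain
$$\frac{\sqrt{8\lambda_n(1-o(1))}}{(1+3\epsilon)\delta}\le\sqrt{\operatorname{tr}(\Sigma_n\mathcal I(p))}+\frac{2\sqrt n}{\epsilon\delta}.$$
By Lemma 3, the maximal risk of $\hat v$ is at most $\Theta-(\kappa_\epsilon-o(1))\Theta_0$, where $\kappa_\epsilon=\kappa/(1+3\epsilon)^2$.

*Step 2: A reference measure.* Let $v_j$ and $\bar x_j$ collect the means of $\Delta d_t+u_t$ and of $x_{t-1}$ over the reserved dates of the blocks in group $j$. Then $Y_j=v_j-\phi\bar x_j+G_j$. For given $d$ and $\phi$, the statistic is a function of $(u,Y)$. Let $Q$ be the law of $(u,Y)$ when instead $Y_j=v_j+G_j$. It is the true law if $\phi=0$.

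Truncate the errors at $T^{1/q}=o(1/\delta)$. With probability tending to one no error is changed, and the mean changes by $O(T^{-3/4})$. Bernstein's inequality bounds the probability that a reserved mean of truncated errors exceeds $\epsilon\delta$ in modulus by $2\exp(-C^{-1}\log^2T)$. So, with $Q$-probability tending to one, $v_j\in\mathcal K$ and $\tilde Y_j=Y_j$ in every group without a break.

Let $D$ stack the vectors $D_j=\Gamma'\Xi^{-1}G_j$, so that $\|D\|^2=J\Theta+o_P(J\Theta_0)$. Condition on the $v_j$. In the groups without breaks, the losses $\|\hat D_j-D_j\|^2$, computed without clipping, are independent. Their means obey the bound of Step 1, and they are uniformly $o(J\Theta_0)$ by (A.5). Their sum therefore has variance $o(J^2\Theta_0^2)$.

The at most $m$ remaining groups contribute $o_P(J\Theta_0)$, again by (A.5). Centering increases the total loss by at most $(\mathbf 1'D)^2/(nJ)$, whose mean is at most $\Theta$. Hence
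$$2D'\hat D^c-\|\hat D^c\|^2=\|D\|^2-\|\hat D^c-D\|^2\ge(\kappa_\epsilon-o_P(1))J\Theta_0 .$$
The left side is at most $(D'\hat D^c)^2/\|\hat D^c\|^2$. It follows that $\hat D^c\ne0$ with probability tending to one, and that
$$D'\hat D^c/\|\hat D^c\|\ge\big(\sqrt{\kappa_\epsilon}-o_P(1)\big)\sqrt{J\Theta_0}. \tag{A.6}$$

Let $\mathcal G$ be generated by the $G_j$ and the reserved errors. Under $Q$, the weights are $\mathcal G$-measurable, with $\sum_tw_t=0$, $\|w\|=1$, and $\|w\|_\infty\to0$. At unreserved dates, $\xi_t$ and $\zeta_t$ remain martingale differences given $\mathcal G$. Lemma 2 yields
$$\tau\text{-M}=r^{-1/2}\sum_tw_th(u_t)+o_P(1)\quad\text{under }Q. \tag{A.7}$$
The conditional Lindeberg theorem proves (a).

*Step 3: The likelihood ratio.* Let $\phi=c\phi_\infty$. Then $\phi^2JB\Theta_0\to c^2$ and $\phi nB\asymp\log^{-3/2}T$. Let $U_j\in\mathbb R^n$ collect the block sums of the unreserved errors in group $j$. Write
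$$\bar x_j-\Gamma U_j=x^{(j)}\mathbf 1+\Gamma e_{1j}+e_{2j}.$$
Here $x^{(j)}$ is the value of $x$ just before the group. The $i$-th entry of $e_{1j}$ is the sum of the reserved errors of block $i$ minus the sum of $\phi x_{t-1}$ over that block. The $i$-th entry of $e_{2j}$ is the $i$-th entry of $\bar x_j$ minus the value of $x$ at the end of block $i$.

By (A.1), $\|Ee_{1j}e_{1j}'\|\le C(B_0+\phi nB^2)$. Also $\mathbf 1'\Xi^{-1}\mathbf 1\le1/(\varsigma^2\log n)$. After multiplication by $\Xi^{-1/2}$, the three terms thus have expected squared norms at most
$$\frac{\sigma^2}{\phi\varsigma^2\log n},\qquad C(B_0+\phi nB^2)\Theta,\qquad\frac{CnB_0}{\varsigma^2}.$$
Each of these is $o(B\Theta_0)$. Given $u$, the $Y_j$ are normal with covariance $\Xi$. Replacing $\bar x_j$ by $\Gamma U_j$ therefore changes the law of $(u,Y)$ by $o(1)$ in total variation. The modified law has $Q$-density $\mathcal L$ with
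$$\log\mathcal L=-\phi\sum_jD_j'U_j-\frac{\phi^2}2\sum_jU_j'\Gamma'\Xi^{-1}\Gamma U_j .$$

Pass to a subsequence on which $\phi^2JB\Theta\to\vartheta^2<\infty$. The quadratic forms are i.i.d. with mean $\sigma^2(B-B_0)\Theta$ and variance $O(B^2\Theta^2)$. The second term thus tends to $-\sigma^2\vartheta^2/2$. Given $\mathcal G$, the first term and the leading term in (A.7) are asymptotically jointly normal, with variances $\sigma^2\vartheta^2$ and one. Their conditional covariance is $-\varkappa_T$, where, by (A.6),
$$\varkappa_T=\phi\sqrt{r(B-B_0)}\,\frac{D'\hat D^c}{\|\hat D^c\|}\ge c\sqrt{\kappa_\epsilon r}-o_P(1).$$
As $\varkappa_T=O_P(1)$, it has a weak limit $\varkappa$ along a further subsequence. Fatou's lemma gives
$$\liminf E_Q\big[1\{\tau\text{-M}<\Phi^{-1}(\alpha)\}\,\mathcal L\big]\ge E\beta(\varkappa)\ge\beta(c\sqrt{\kappa_\epsilon r}),$$
which proves (b). ∎

### A.7 Proof of Theorem 3

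A test of size $\alpha+o(1)$ becomes a level $\alpha$ test after multiplication by a factor tending to one. The lower bounds on $\Pi_T$ in (a) and (b) therefore follow from Lemma 1 and Theorems 1 and 2. For normal $f$, we have $r_k=0$, and the lower bound in (a) is trivial.

For the upper bound in (a), we construct one prior on $\mu$ for each hypothesis, with $d_0=0$ and no breaks.

*Step 1: The prior under the alternative.* Fix $n\ge2$. Let $p$ be the density on $\mathbb R^n$ of a bounded random vector plus an independent nondegenerate centered normal vector. The second and third derivatives of $\log p$ are then bounded, and the score has all moments.

Let $B=\lceil\delta^{-2}\rceil$ and $B_j=n^jB$. Let $N$ be the largest integer with $B_N\le1/\phi$, so that $N\sim\log L/\log n$ and $B_N=o(T)$. By appending $o(T)$ observations that the test ignores, we may assume that $B_N$ divides $T$.

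The *cells of level* $j$ are the consecutive intervals of length $B_j$. A cell $K$ of level $j\in\{1,\dots,N\}$ has children $K_1,\dots,K_n$ of level $j-1$, in time order. Attach to each such cell an independent vector $Z_K\sim p$, and let
$$G(Z)=\delta_0\sum_K\sum_{i=1}^nZ_{K,i}1_{K_i},\qquad\mu=G(Z)+\nu .$$
The $\nu_t$ are independent and uniform on $[-\eta,\eta]$, with $\eta=\delta/\log T$. Put $\varepsilon=\phi/\delta_0$. The amplitude $\delta_0$ is chosen in Step 6 so that $\varepsilon^2NT$ has a finite limit. Define
$$\vartheta^2=\lim\varepsilon^2NT\cdot\frac{\operatorname{tr}\big((\Sigma_n-\mathbf 1\mathbf 1')\mathcal I(p)\big)}n\ \le\ \lim\varepsilon^2NT\cdot\frac{\operatorname{tr}(\Sigma_n\mathcal I(p))}n. \tag{A.8}$$

*Step 2: Moving the mean reversion into the trend.* Let $x(K)$ be the value of $x$ just before cell $K$. Put $X_{K,i}=x(K_i)-x(K)$ below level $N$, and $X_{K,i}=x(K_i)$ at level $N$. If $K^0(t)$ is the cell of level zero containing $t$, the sum over levels telescopes to $x(K^0(t))$. Therefore,
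$$\Delta y=G(Z-\varepsilon X)+\nu+\tilde u,\qquad\tilde u=(I+M)u,\qquad(Mu)_t=-\phi\big(x_{t-1}-x(K^0(t))\big).$$
The matrix $M$ is strictly lower triangular. By (A.1), $\|M\|_F^2\le2\phi^2TB\to0$.

Let $X^0_{K,i}(u)$ be the sum of $u_t$ over $K_1\cup\dots\cup K_{i-1}$. For a cell of level $j$, (A.1) gives $E\|X_K-X_K^0(u)\|^2\le C\phi B_j^2$. At level $N$ this uses $\phi B_N>1/n$. It follows that
$$\varepsilon^2\sum_KE\|X_K-X_K^0(\tilde u)\|^2\le C\varepsilon^2T\phi\sum_{j\le N}B_j+C\varepsilon^2B_N\|M\|_F^2=O(1/N).$$
The Kullback-Leibler divergence between two translates of $p$ is at most $C$ times their squared distance. By Pinsker's inequality, conditionally on $u$, replacing $X$ by $X^0(\tilde u)$ costs $o(1)$ in total variation. By Lemma A.2, so does replacing $\tilde u$ by an i.i.d. vector with density $f$.

Let $Q$ be the law under which $Z$, $u$, and $\nu$ are independent with the distributions above. We have shown that, up to $o(1)$ in total variation, $\Delta y$ is distributed as $G(Z)+\nu+u$ under the law with $Q$-density
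$$\mathcal L_1=\prod_K\frac{p(Z_K+\varepsilon X_K^0(u))}{p(Z_K)}.$$

*Step 3: Expansion of $\mathcal L_1$.* Define weights $D_t=D_t(Z)$ by the identity
$$\sum_tD_tu_t=\varepsilon\sum_K\nabla\log p(Z_K)'X_K^0(u).$$
At level $j$, the vector $X_K^0(u)$ has covariance $\sigma^2B_{j-1}(\Sigma_n-\mathbf 1\mathbf 1')$. Hence $E\|D\|^2\to\vartheta^2$. Each $D_t/\varepsilon$ is a sum of $N$ independent centered variables with bounded moments, so $ED_t^{2l}\le C_lT^{-l}$ for every $l$. The weights are independent across cells of level $N$. Consequently,
$$\|D\|^2\overset p\to\vartheta^2,\qquad\max_t|D_t|=o_P(T^{-1/2+\epsilon_0})\quad\text{for every }\epsilon_0>0. \tag{A.9}$$

The quadratic term in the Taylor expansion of $\log\mathcal L_1$ has mean tending to $-\sigma^2\vartheta^2/2$. Its summands are independent within each level, so its standard deviation is at most $C\varepsilon^2\sum_j\sqrt{TB_j}\to0$. The remainder has expected modulus at most $C\varepsilon^3T\sqrt{B_N}\to0$. Thus
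$$\log\mathcal L_1=\sum_tD_tu_t-\tfrac12\vartheta^2\sigma^2+o_P(1). \tag{A.10}$$

*Step 4: The prior under the null.* Since $1/(2a)$ is not an integer, we can fix $0<\epsilon_0<1/2-ka$. Redefine $D$ as zero when $\max_t|D_t|>T^{-1/2+\epsilon_0}$. This affects neither (A.9) nor (A.10).

Write $\psi=\sum_{j=1}^ka_j\psi_j$. Let $\chi$ be a smooth density supported in $[-1,1]$, and put
$$\chi_\eta=\eta^{-1}\chi(\cdot/\eta),\qquad\varpi=2\eta\sum_{j=1}^ka_j\chi_\eta^{(j)}.$$
Then $\int\varpi=0$ and $\|\varpi\|_\infty\le C\eta^{-k}$, so $\max_t|D_t|\,\|\varpi\|_\infty\to0$ uniformly.

Under the null, draw $Z$ as before. Given $Z$, draw the $\nu_t$ independently from the densities $(1+D_t\varpi)/(2\eta)$ on $[-\eta,\eta]$. The trend $\mu=G(Z)+\nu$ is independent of the errors. The density of $(Z,u+\nu)$ relative to its law under $Q$ is
$$\mathcal L_0=\prod_t(1+D_t\pi_t),\qquad\pi_t=E_Q[\varpi(\nu_t)\mid u_t+\nu_t].$$

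We claim that $\pi_t-\psi(u_t)\to0$ in $L^2(Q)$. Since $\sum_ja_j\chi_\eta^{(j)}*f=\chi_\eta*(\psi f)$,
$$\pi_t=E_Q[\psi(u_t)\,\omega_t\mid u_t+\nu_t],\qquad\omega_t=2\chi(\nu_t/\eta).$$
As $\omega_t$ is bounded, the right side is a uniformly bounded linear map of $\psi\in L^2(f)$. It therefore suffices to treat bounded Lipschitz functions $\psi$. For these, it equals $\psi(u_t)E_Q[\omega_t\mid u_t+\nu_t]+O(\eta)$. The last conditional expectation is bounded, and its $L^1$ distance from one is
$$\big\|\chi_\eta*f-(2\eta)^{-1}1_{[-\eta,\eta]}*f\big\|_{L^1}\to0.$$
This proves the claim.

Under $Q$, the pairs $(\pi_t,\psi(u_t))$ are i.i.d., centered, and independent of $D$. Expanding the logarithm, and using (A.9) and the weighted law of large numbers, we find
$$\log\mathcal L_0=\sum_tD_t\psi(u_t)-\tfrac12\vartheta^2E\psi(u_1)^2+o_P(1). \tag{A.11}$$

*Step 5: The Neyman-Pearson bound.* Apply the Lindeberg theorem to (A.10) and (A.11), conditionally on $Z$. The pair $(\mathcal L_0,\mathcal L_1)$ converges weakly under $Q$ to the likelihood ratios of two Gaussian shifts at distance $\vartheta\{E(u_1-\psi(u_1))^2\}^{1/2}=\vartheta\sqrt{r_k}$.

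Suppose that both priors give the trend class probability tending to one. A level $\alpha$ test then satisfies $E_Q[\mathcal T\mathcal L_0]\le\alpha+o(1)$. For every $w>0$, its worst-case power is at most
$$E_Q[\mathcal T\mathcal L_1]+o(1)\le w\alpha+1-E_Q\min(\mathcal L_1,w\mathcal L_0)+o(1).$$
By Fatou's lemma, we may pass to the Gaussian limit. Minimizing over $w$ gives the Neyman-Pearson power in that limit, so
$$\limsup\Pi_T\le\beta(\vartheta\sqrt{r_k}). \tag{A.12}$$

*Step 6: Choice of $p$ and $\delta_0$.* Fix $\epsilon\in(0,1)$. Under both priors, $Z$ has the same law and $\|\nu\|_\infty=o(\delta)$.

For $\mathcal D_\infty$, let $\delta_0=(1-\epsilon)\delta/N$. Let $\Psi$ be the minimizer defining $\lambda_n$, and let $p$ be the convolution of $\Psi^2$ with $\mathcal N(0,s^2I)$. Convolution does not increase Fisher information, so $\operatorname{tr}(\Sigma_n\mathcal I(p))\le8\lambda_n$. With probability tending to one,
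$$\|G(Z)\|_\infty\le\delta_0\big(N+2s\sqrt{N\log T}\big).$$
As $\log T=O(N)$, this is below $(1-\epsilon/2)\delta$ for a sufficiently small fixed $s$. By (A.8),
$$\vartheta^2\le\frac{c^2}{(1-\epsilon)^2}\cdot\frac{8\lambda_n}{n\log^3n}.$$

For $\mathcal D_2$, let $\delta_0=(1-\epsilon)\delta/\sqrt N$, and let $p$ be centered normal with covariance $n\Sigma_n^{1/2}/\operatorname{tr}\Sigma_n^{1/2}$. Independence across cells of level $N$ gives $\|G(Z)\|^2/(T\delta^2)\overset p\to(1-\epsilon)^2$. Also $\|G(Z)\|_\infty=O_P(\delta\sqrt{\log T})$. By (A.8),
$$\vartheta\le\frac c{1-\epsilon}\cdot\frac{\operatorname{tr}\Sigma_n^{1/2}}{n\log n}.$$

Letting $n\to\infty$ and $\epsilon\to0$ in (A.12), we obtain (a) from Lemma 3 and (A.2).

*The upper bound in (b).* Repeat the argument with $B=1$, $\nu=0$, and the same prior under both hypotheses. Then $M=0$ and $\mathcal L_0=1$, so neither Lemma A.2 nor Step 4 is needed. The number of levels is asymptotically multiplied by $(1+2a)/(1-2a)$. Hence $\vartheta\le Cc$, and (A.12) becomes $\limsup\Pi_T\le\beta(\vartheta\sigma)$.

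*Part (c).* Let $H=(I-\phi A)(I-\phi A)'$. Its diagonal entries are at least one. Since $I-\phi A=(I-S)(I-\rho S)^{-1}$,
$$\|H\|\le\max_{|x|=1}\Big|\frac{1-x}{1-\rho x}\Big|^2=\frac4{(1+\rho)^2}\le1+3\phi .$$
Draw $\mu\sim\mathcal N(0,3\phi\sigma^2I)$ under the null, and $\mu\sim\mathcal N(0,\sigma^2((1+3\phi)I-H))$ under the alternative. In both cases, $\Delta y\sim\mathcal N(0,\sigma^2(1+3\phi)I)$. Every $\mu_t$ has variance at most $3\phi\sigma^2$, so $\|\mu\|_\infty=O_P(\sqrt{\phi\log T})=o_P(\delta)$. Hence $\Pi_T\to\alpha$. ∎

### A.8 Proof of Theorem 4

(a) With probability tending to one, $z=u+\mu-\phi Au+\iota$. The sample autocovariances of $u$ have errors $O_P(T^{-1/2})$. The terms involving $\iota$, and the products of $u$ with $\mu$, add $O_P(T^{-1/2})$. The products of $u$ with $\phi Au$ add $O_P(\phi+\sqrt{\phi/T})$ by Lemma A.1. The remaining terms add $O_P(\delta^2+\phi)$. Hence $\hat\theta-\theta=O_P(\varrho_T)$.

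With probability arbitrarily close to one, $\hat\theta$ therefore takes one of a bounded number of values. It suffices to treat a nonrandom sequence $\theta_T=\theta+O(\varrho_T)$ and to obtain leading terms that do not depend on it.

The matrix $F=(\theta_T(S)-\theta(S))\theta(S)^{-1}$ is strictly lower triangular, with $|F_{ts}|\le C\varrho_Tw^{t-s}$ for some $w<1$. Functions of $S$ commute, so
$$\theta_T(S)z=\theta_T(S)\mu+(I-\phi A)u^*+(I-\phi A)Fu^*+\theta_T(S)\iota .$$
The entries of the third term are uniformly $o_P(\varrho_TT^{1/q})=o_P(\delta+T^{-1/4})$. Since $k\ge1$, condition (1) holds, and Lemma 2 applies.

The matrix $M=W(I-\phi A)F$ satisfies $\|M\|_F=O(\varrho_T\sqrt n)$. As $W_{st}=0$ for $|s-t|\le B$,
$$\sum_t|M_{tt}|\le CTw^B+C\varrho_T\phi T\log T .$$
By Lemma A.1, the third term is negligible in the numerator and the denominator. Telescoping within blocks gives $\|W(I-S)\|\le2B^{-1/2}$, and thus
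$$\|W\theta_T(S)\mu-\theta(1)W\mu\|\le C\varrho_T\|W\mu\|+CL/\sqrt B=o(\|W\mu\|+\sqrt n).$$
The proof of Theorem 1 now applies with $\theta(1)\mu$ and $u^*$ in place of $\mu$ and $u$.

(b) The lower bound follows from (a) and Lemma 1, and it is trivial for normal $f$. For the upper bound, the data are equivalent to $\theta(S)\Delta y=\theta(S)\mu+(I-\phi A)u^*$. Give $\theta(S)\mu$ the two priors for $\mathcal D_2$ from Section A.7, with $\delta_0$ multiplied by $\theta(1)>0$. This divides $\vartheta$ by $\theta(1)$.

It remains to check the trend class. We can write $\theta(S)^{-1}=\theta(1)^{-1}I+\tilde\theta(S)(I-S)$, where $\tilde\theta$ has absolutely summable coefficients. Since $G(Z)$ is constant on blocks of length $B$, we have $\|(I-S)G(Z)\|^2\le4\|G(Z)\|^2/B$. Therefore $\|\mu\|^2/(T\delta^2)\overset p\to(1-\epsilon)^2$ and $\|\mu\|_\infty=O_P(\delta\sqrt{\log T})$. Both priors concentrate on $\mathcal D_2$, and (A.12) completes the proof. ∎
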